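# On the Tractability of Online Sparse Regression with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner sees only a few of the $d$ features in each round and competes with the best $k$-sparse linear predictor. The problem is computationally hard in general, and Foster, Kale and Karloff asked which assumptions make it tractable. Known efficient algorithms need either labels generated by a sparse linear model, or a design that is well conditioned on every small support and in every long window of time. In this work we show that neither is needed. The compatibility condition of the Lasso suffices, imposed only on the comparator's support and only on prefixes of the stream, with any cone parameter $\alpha>1$. For arbitrary bounded labels and fixed compatibility constants, our polynomial-time algorithm observes $O(k\log(2k))$ features per round and has expected regret polylogarithmic in the horizon $T$. It predicts with a structured form of dropout, and sets an $\ell_1$ penalty from the threshold of the associated $k$-support norm. We also show that $\alpha=1$ is the computational threshold. For every $\alpha<1$, regret $\mathrm{poly}(d)\,T^{1-\delta}$ is intractable under a standard complexity assumption, even with noiseless labels and $k\,2^{(\log d)^{1-\zeta}}$ features per round.

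## 1. Introduction

Online sparse linear regression [15] models prediction when features are costly to measure. A sequence $(x_t,y_t)\in[-1,1]^d\times[-1,1]$, $t\le T$, is fixed in advance. In round $t$ the learner chooses at most $b$ coordinates, observes $x_t$ on them, predicts $\hat y_t$, and then sees $y_t$. Its regret against a $k$-sparse vector $u$ is

$$R_T(u)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle u,x_t\rangle-y_t)^2 .$$

Foster, Kale and Karloff [8] proved that sublinear regret is computationally hard to attain, and asked what assumptions on the data remove the obstacle. Several basic parts of this question have remained open. Do the weak design conditions that suffice for the Lasso also suffice when the labels follow no model? Must the design be well conditioned at all times, or only cumulatively? At what point does weakening the condition make the problem hard again?

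**Related Work.** Most efficient algorithms assume *realizable* labels, meaning a sparse linear function plus independent noise. In that setting Kale, Karnin, Liang and Pál [16] obtain logarithmic regret when prefixes of the design satisfy the restricted isometry property. Ito et al. [14] and Li et al. [18] weaken this to the compatibility condition [27]. With compatibility constant $\phi$ and $r$ observations beyond the $k$ used for prediction, the bound of [18] is $\tilde O(k^2\phi^{-4}(d/r)^2)$. Further regret bounds appear in [4].

For arbitrary labels, the closest result is also in [16]. It assumes restricted condition number at most $\kappa$, over all supports of size $\Theta(\kappa^2k\log T)$, in *every* sufficiently long window of consecutive rounds. It observes $\Omega(\kappa^2k\log T)$ features per round and has regret of order $T^{2/3}$. That paper asks whether its design assumptions can be relaxed. To our knowledge, no efficient sublinear-regret algorithm was known for arbitrary labels under a prefix condition, or under the compatibility condition.

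When all features are visible, sparsity regret bounds for arbitrary sequences are known for an inefficient algorithm [10]. Efficient algorithms for strongly convex losses are studied in [9]. Offline, trading extra sparsity for tractability is studied in [3, 19, 20].

Our starting point is the analysis of DropBlock by Pal, Lane, Vidal and Haeffele [23]. They show that unbiased structured dropout adds an explicit variance term to the squared loss, that replicating blocks shrinks this term, and that the best balanced replication yields a squared $k$-support norm. We use the fact that a dropped feature need not be observed. The regularizer induced by dropout then becomes the price of the feature budget.

**Paper Contributions.** Let $\alpha$ be the cone parameter of the compatibility condition. For every fixed $\alpha>1$ and every $2\le r\le d$, we give a polynomial-time algorithm that observes $m+r$ features per round, where $m=O(k\phi^{-2}\log(2k/\phi^2))$. On every sequence, and for every $k$-sparse $u$ with $\|u\|_1\le1$, it satisfies

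$$\mathbb E R_T(u)=O\Big(m\,(d/r)^2\log^4(dT)+\phi^2N/k\Big).$$

Here $N$ counts the prefixes on which compatibility fails for the support of $u$. Up to logarithms, the first term is no larger than the realizable bound of [18], although we use more features to predict.

We then apply the result to other design conditions and to random designs. Finally, we prove that for every $\alpha<1$ the problem is hard, even with realizable noiseless labels. For near-linear budgets, this answers the question of [8] for every compatibility condition with $\alpha\neq1$.

## 2. Online Dropout Analysis

Write $M_t=x_tx_t^\top$ and $\Sigma_t=\frac1t\sum_{s\le t}M_s$.

**Definition 1.** Let $|S|\le k$. A positive semidefinite matrix $\Sigma$ is **$(S,\alpha,\phi)$-compatible** if

$$k\,h^\top\Sigma h\ge\phi^2\|h_S\|_1^2\qquad\text{whenever }\|h_{S^c}\|_1\le\alpha\|h_S\|_1 .$$

Round $t$ is **bad** for $S$ if $\Sigma_t$ is not $(S,\alpha,\phi)$-compatible. We write $N(S)$ for the number of bad rounds.

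This condition tolerates very degenerate data. Duplicating a feature outside $S$ preserves it, while making the restricted condition number infinite. A compatible prefix of length $t$ may also be followed by $t$ arbitrary rounds, at the cost of a factor $\sqrt2$ in $\phi$.

The condition weakens as $\alpha$ or $\phi$ decreases, so in this section we take $\alpha\in(1,3]$ and $\phi\in(0,1]$. Fix $B\ge1$ and let $\mathcal W=\{w:\|w\|_1\le B\}$. The learner knows $k,\alpha,\phi,B,T$, but not $S$. Its constants are

$$\epsilon=\frac{\alpha-1}{\alpha+1},\quad \rho=\frac{32k}{\phi^2},\quad \Lambda=1+\ln\rho,\quad \Gamma=\frac{2k\Lambda}{\phi^2},\quad m=\Big\lceil\frac{32\Gamma}{\epsilon^2}\Big\rceil,$$

$$q=\frac{2d}{r},\quad L=\ln(2dT),\quad \nu=24Bq\sqrt L,\quad \nu_0=24Bq^2L,\quad \beta=\frac{30BqL^{3/2}}{\epsilon}.$$

It uses the sampler $\mathrm{Drop}$ of Section 2.1 and the regularizer

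$$\Psi(v)=\sum_{i=1}^d\Big[(|v_i|+\theta)\ln\Big(1+\frac{|v_i|}{\theta}\Big)-|v_i|\Big],\qquad\theta=\frac{2B}{dT}.$$

> **Algorithm 1.** Set $F_0=(\nu+\nu_0)\Psi$. For $t=1,\dots,T$:
>
> 1. Let $w_t\in\mathcal W$ minimize $\Phi_t(w)=F_{t-1}(w)+\frac{\beta}{\sqrt t}\|w\|_1$ to within $1/T$.
> 2. Draw $(z_t,\tau_t)=\mathrm{Drop}(w_t,m)$. Independently draw a uniform $r$-element set $I_t\subseteq[d]$.
> 3. Observe $x_t$ on $\mathrm{supp}(z_t)\cup I_t$, predict $\hat y_t=\langle z_t,x_t\rangle$, and receive $y_t$.
> 4. Form the estimates
> $$\hat g_{t,i}=2(\hat y_t-y_t)\frac{x_{t,i}\mathbf 1[i\in I_t]}{r/d},\qquad \hat M_{t,ij}=\frac{x_{t,i}x_{t,j}\mathbf 1[i,j\in I_t]}{\Pr[i,j\in I_t]},\qquad \hat W_t=\frac1{\Lambda t}\sum_{t/\rho<s\le t}\hat M_s .$$
> 5. Set $\lambda_t=4\tau_t/\epsilon+\beta/\sqrt t$ and $F_t=F_{t-1}+f_t$, where
> $$f_t(w)=\langle\hat g_t,w-w_t\rangle+(w-w_t)^\top(\hat M_t-\hat W_t)(w-w_t)+\lambda_t\|w\|_1+\frac{\nu}{\sqrt t}\Psi(w-w_t).$$

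**Analysis Technique.** Dropout adds variance in every round, and an $\ell_1$ penalty adds bias in every round. Either one alone can cause linear regret, and our aim is to cancel both. Section 2.1 bounds the variance in terms of a threshold $\tau_t$, which also certifies that $w_t$ is far from every sparse vector. Section 2.2 turns compatibility of prefixes into a supply of curvature in each round. Section 2.3 shows that a penalty proportional to $\tau_t$ then achieves the cancellation, with a surplus. Section 2.4 uses this surplus to pay for learning from partial observations. All proofs are in the appendix.

### 2.1. Regularizer Induced by Feature Dropout

We define $\mathrm{Drop}(w,m)$ as follows. If $w$ is $m$-sparse, it returns $z=w$ and $\tau=0$. Otherwise let $\tau>0$ solve

$$\sum_{i=1}^d\min\{1,|w_i|/\tau\}=m. \tag{1}$$

Put $H=\{i:|w_i|\ge\tau\}$ and $n=m-|H|$, so that $n\ge1$ and $\|w_{H^c}\|_1=n\tau$. Draw $i_1,\dots,i_n$ independently from $H^c$ with probabilities $|w_i|/(n\tau)$. Return $\tau$ and

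$$z=w_H+\tau\sum_{j=1}^n\mathrm{sign}(w_{i_j})\,e_{i_j}.$$

**Lemma 2.** The vector $z$ is $m$-sparse, $\|z\|_1=\|w\|_1$, and $\mathbb Ez=w$. For $\|x\|_\infty\le1$ and any $y$,

$$\mathbb E(\langle z,x\rangle-y)^2\le(\langle w,x\rangle-y)^2+m\tau^2 .$$

Moreover $m\tau\le\|w\|_1$, and $\|w-u\|_1\ge(m-k)\tau$ for every $k$-sparse $u$.

The sampler keeps the head of $w$ and replaces its tail by $n$ replicas of equal magnitude, in the spirit of the balanced replication of [23]. The squared $m$-support norm [1] of $w$ equals $\|w_H\|_2^2+n\tau^2$, and its tail term is what bounds the variance. Sampling of this kind goes back to Maurey [24], and thresholded versions are used in gradient sparsification [28]. For us, the important point is that the same number $\tau$ controls both the cost of dropout and the distance to the unknown comparator.

### 2.2. Prefixes Supply Curvature in Every Round

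A prefix condition says nothing about the current example. We therefore store the curvature of round $s$ and spend it over the rounds $s\le t<\rho s$. The amount spent in round $t$, and the amount left in store, are

$$W_t=\frac1{\Lambda t}\sum_{t/\rho<s\le t}M_s,\qquad C_t=\sum_{s\le t}(M_s-W_s).$$

**Lemma 3.** (a) We have $C_t=\sum_{s\le t}c_{t,s}M_s$ with data-independent coefficients $c_{t,s}\in[0,1]$. In particular $C_t\succeq0$.

(b) If round $t$ is not bad for $S$ and $\|h_{S^c}\|_1\le\alpha\|h_S\|_1$, then $h^\top W_th\ge\|h_S\|_1^2/\Gamma$.

An individual function $f_t$ need not be convex, because it subtracts $\hat W_t$. Part (a) is the reason that their sum can be kept convex.

### 2.3. The Dropout Threshold Cancels the Lasso Bias

**Lemma 4.** Let $w,u\in\mathcal W$, with $u$ supported on $S$ and $|S|\le k$. Let $h=w-u$, let $\tau$ be the threshold of $\mathrm{Drop}(w,m)$, and let $\lambda=4\tau/\epsilon+\beta/\sqrt t$. Then

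$$m\tau^2+\lambda(\|u\|_1-\|w\|_1)-h^\top W_th+\frac{\epsilon\beta}{\sqrt t}\|h\|_1\le\frac{2\Gamma\beta^2}{t}+\frac{4B^2}{\Gamma}\mathbf 1[t\text{ is bad for }S].$$

The right side does not involve $\tau$. This is why no model for the labels is needed: the iterates may stay dense forever, and need not approach $u$.

The proof begins with the calculation behind sharp oracle inequalities for the Lasso [17], which leaves a bias $\Gamma\lambda^2$ and a gain $\epsilon\lambda\|h\|_1$. The new step is to tie $\lambda$ to $\tau$. By Lemma 2, the gain then covers both the part of the bias due to $\tau$ and the dropout variance.

### 2.4. Compatibility Induces Polylogarithmic Regret

The surplus in Lemma 4 is linear in $\|h\|_1$, and outside the cone there may be no curvature at all. We therefore need a learning guarantee of the same linear form.

**Lemma 5.** With probability at least $1-1/T$, every $\Phi_t$ is convex on $\mathcal W$, and every $u\in\mathcal W$ satisfies, with $h_t=w_t-u$,

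$$\sum_{t=1}^T\big(\langle\hat g_t,h_t\rangle-h_t^\top\hat M_th_t\big)\le\sum_{t=1}^T\Big(\lambda_t(\|u\|_1-\|w_t\|_1)-h_t^\top W_th_t+\frac{\epsilon\beta}{\sqrt t}\|h_t\|_1\Big)+45B^2q^2L^2 .$$

Several ingredients of this lemma are known. We follow the leader on quadratic models [12], with regularizers centered at past iterates [21] and a symmetrized entropy similar to that of [11]. The estimates are of the kind used in [5, 13], and an accumulated $\ell_1$ weight of order $\sqrt t$ appears in [26]. Regret bounds that shrink as the iterates approach the comparator appear in [6].

Adding Lemmas 4 and 5 gives our main result.

**Theorem 6.** Algorithm 1 observes at most $m+r$ features per round and runs in time $\mathrm{poly}(d,T,B,1/\epsilon)$. For every sequence, every $S$ with $|S|\le k$, and every $u\in\mathcal W$ supported on $S$,

$$\mathbb ER_T(u)\le240\,mB^2\Big(\frac dr\Big)^2\ln^4(2dT)+\frac{2B^2\phi^2}{k}N(S).$$

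**Corollary 7.** Suppose $\Sigma_t$ is $(S,\alpha,\phi)$-compatible for all $t_0\le t\le T$, where $t_0\le T$. Take $B=\sqrt k/\phi$. Then every $u$ supported on $S$, of any norm, satisfies

$$\mathbb ER_T(u)\le\frac{240\,mk}{\phi^2}\Big(\frac dr\Big)^2\ln^4(2dT)+2t_0 .$$

The budget does not grow with $T$. When $r=d$, the predictors $z_t$ are still $m$-sparse and the regret depends on $d$ only through logarithms. It is remarked in [16] that bandit arguments give an $\Omega(\sqrt T)$ lower bound for arbitrary labels. Theorem 6 shows that no such bound holds on compatible designs once the budget reaches $m+2$.

## 3. Other Design Conditions

Theorem 6 also applies under a sparse eigenvalue condition, and at the endpoint $\alpha=1$.

**Proposition 8.** (a) Suppose $v^\top\Sigma_tv\ge\mu\|v\|_2^2$ for all $K$-sparse $v$, where $K\ge32k/\mu$. Then $\Sigma_t$ is $(S,3,\sqrt{\mu/2})$-compatible for every $|S|\le k$.

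(b) If $\Sigma_t$ is $(S,1,\phi)$-compatible, then it is $\big(S,\,1+\frac{\phi}{2\sqrt k},\,\frac\phi2\big)$-compatible.

Part (a) is a case of the transfer principle [22], and follows at once from Lemma 2. For $\pm1$ features and large $T$, it shows that the window condition of [16] implies ours, with $\mu=\kappa^{-2}$. Their condition is invariant under rescaling and ours is not, so the two are incomparable for features with very small second moments. Part (b) gives polylogarithmic regret at $\alpha=1$, with the larger budget $\tilde O(k^2/\phi^4)$.

**Corollary 9.** Let the $x_t$ be i.i.d. with $\mathbb E\,x_tx_t^\top$ being $(S,\alpha,2\phi)$-compatible. Let the labels be arbitrary, with the whole sequence independent of the learner's randomness. Then every $u\in\mathcal W$ supported on $S$ satisfies

$$\mathbb ER_T(u)=O\big(mB^2(d/r)^2\ln^4(2dT)\big).$$

If the pairs $(x_t,y_t)$ are i.i.d., a uniformly chosen $z_t$ has expected excess risk over $u$ at most this bound divided by $T$.

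Thus a sparse predictor learned from partially observed examples attains a fast rate, with leading constant one, in a misspecified model.

## 4. Hardness Analysis

We now show that the cone in Definition 1 cannot be made narrower than $\alpha=1$. Fix $\alpha\in[0,1)$. Call a sequence *admissible* if there is a set $S$ of size $k$ such that:

- $y_t=\langle u,x_t\rangle$ for all $t$, where $u=\mathbf 1_S/k$;
- $\Sigma_t$ is $(S,\alpha,\frac{1-\alpha}2)$-compatible for all $t\ge4k$.

**Theorem 10.** Fix $\alpha\in[0,1)$ and $\delta,\zeta\in(0,1)$. Suppose a learner runs in time $\mathrm{poly}(d,T)$ and has $\mathbb ER_T(u)\le\mathrm{poly}(d)\,T^{1-\delta}$ on all admissible sequences.

(a) If its budget is at most $Ck$ for a constant $C$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) If its budget is at most $k\,2^{(\log_2d)^{1-\zeta}}$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

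For any fixed $\alpha>1$ and $\phi>0$, Theorem 6 handles the corresponding sequences with budget $O(k\log(2k))$ and regret $\mathrm{poly}(d)\log^4T$. It does so even when their labels are replaced by arbitrary ones. Theorem 10 also shows that the term linear in $N(S)$ cannot be replaced by $\mathrm{poly}(d)\,N(S)^{1-\delta}$, because $N(S)\le T$.

The reduction follows the use of label cover for sparse linear systems [2] and the online simulation of [8]. What we add is a family of examples that enforces compatibility for the planted support without knowing that support.

## 5. Conclusion

We used the regularizer induced by structured dropout to locate the tractability threshold of online sparse regression among compatibility conditions. With a near-linear feature budget, $\alpha>1$ permits polylogarithmic regret for arbitrary labels, while $\alpha<1$ is hard even without noise. Our guarantee is in expectation, for sequences fixed in advance. We have not determined whether a near-linear budget suffices at $\alpha=1$, nor the optimal powers of $d/r$ and of the logarithms.

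## A. Notation and Assumptions

We assume $d,T\ge2$. Then $L\ge2$, $q\ge2$ and $\sum_{t\le T}1/t\le L$. Also $\epsilon\le1/2$, $m\ge256k$ and $m\epsilon\ge4$.

The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere. For a matrix, $\|A\|_{\max}$ is its largest absolute entry, so $|v^\top Av|\le\|A\|_{\max}\|v\|_1^2$.

For all $i,j$ we have $\Pr[i,j\in I_t]\ge r^2/(2d^2)\ge q^{-2}$. By Lemma 2, $|\hat y_t-y_t|\le2B$ and $m\tau_t\le B$. Hence, on every outcome,

$$\|\hat g_t\|_\infty\le2Bq,\qquad\|\hat M_t\|_{\max}\le q^2,\qquad\|\hat W_t\|_{\max}\le q^2,\qquad4\tau_t/\epsilon\le B. \tag{2}$$

The function $\Phi_t$ is explicit and has Lipschitz constant $\mathrm{poly}(d,T,B,1/\epsilon)$ on $\mathcal W$. Step 1 is implemented by a fixed polynomial number of projected subgradient steps. This always returns a point of $\mathcal W$, and it attains accuracy $1/T$ whenever $\Phi_t$ is convex on $\mathcal W$. The proofs use only these two facts.

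We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $K$ and with total variance at most $V$, exceeds $\sqrt{2Vs}+Ks$ in absolute value with probability at most $2e^{-s}$.

## B. Proofs for Section 2

**Proof of Lemma 2.** All claims are immediate when $\tau=0$, so suppose $w$ has more than $m$ nonzero entries. The left side of (1) falls continuously from $\|w\|_0>m$ to $0$, so a solution exists. Equation (1) reads $|H|+\|w_{H^c}\|_1/\tau=m$. Thus $|H|\le m$, which forces $w_{H^c}\ne0$ and therefore $n\ge1$.

The support of $z$ has size at most $|H|+n=m$. Repeated draws of an index have the same sign, so $\|z\|_1=\|w_H\|_1+n\tau=\|w\|_1$. Each draw contributes $w_{H^c}/n$ in expectation, so $\mathbb Ez=w$.

The variable $\langle z,x\rangle$ is a constant plus $n$ independent terms bounded by $\tau$. Its variance is at most $n\tau^2\le m\tau^2$, which proves the loss bound.

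Finally, (1) gives $m\le\|w\|_1/\tau$. With $S=\mathrm{supp}(u)$, it also gives $m\le k+\|w_{S^c}\|_1/\tau\le k+\|w-u\|_1/\tau$. ∎

**Proof of Lemma 3.** (a) The matrix $M_s$ occurs in $W_j$ exactly when $s\le j<\rho s$. Hence

$$c_{t,s}=1-\frac1\Lambda\sum_{s\le j\le t,\ j<\rho s}\frac1j .$$

The sum is at most $1/s+\ln\rho\le\Lambda$, so $c_{t,s}\in[0,1]$.

(b) Let $a=\|h_S\|_1$. In the cone, $\|h\|_1\le4a$, so $h^\top M_sh\le16a^2$ for every $s$. At most $t/\rho$ terms of the prefix are missing from $W_t$. Therefore

$$\Lambda\,h^\top W_th\ge h^\top\Sigma_th-\frac{16a^2}{\rho}\ge\frac{\phi^2a^2}{2k}.\qquad∎$$

**Proof of Lemma 4.** Let $a=\|h_S\|_1$ and $c=\|h_{S^c}\|_1$, and define

$$Q=\lambda\big(\|u\|_1-\|w\|_1+\epsilon\|h\|_1\big)-h^\top W_th .$$

The triangle inequality gives $\|u\|_1-\|w\|_1\le a-c$. Since $1+\epsilon=(1-\epsilon)\alpha$,

$$Q\le\lambda(1-\epsilon)(\alpha a-c)-h^\top W_th\le2\lambda a-h^\top W_th .$$

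There are three cases.

- If $c>\alpha a$, the first bound gives $Q\le0$.
- If $c\le\alpha a$ and $t$ is not bad, Lemma 3(b) gives $Q\le2\lambda a-a^2/\Gamma\le\Gamma\lambda^2$.
- If $t$ is bad, then $a\le2B$ gives $Q\le4B\lambda\le\Gamma\lambda^2+4B^2/\Gamma$.

In all cases $Q\le\Gamma\lambda^2+\frac{4B^2}{\Gamma}\mathbf 1[t\text{ is bad}]$. By the choice of $m$,

$$\Gamma\lambda^2\le\frac{32\Gamma\tau^2}{\epsilon^2}+\frac{2\Gamma\beta^2}t\le m\tau^2+\frac{2\Gamma\beta^2}t .$$

The left side of the lemma equals $m\tau^2+Q-4\tau\|h\|_1$. Lemma 2 and $m\ge2k$ give $4\tau\|h\|_1\ge2m\tau^2$, which cancels both terms $m\tau^2$. ∎

**Proof of Lemma 5.**

*Step 1: concentration.* Put $\hat C_t=\sum_{s\le t}(\hat M_s-\hat W_s)=\sum_{s\le t}c_{t,s}\hat M_s$, with $\hat C_0=C_0=0$. Let

$$\delta_t=2q\sqrt{tL}+2q^2L .$$

Each entry of $\hat C_t-C_t$, and each entry of $\Lambda t(\hat W_t-W_t)$, is a sum of at most $t$ independent centered variables. Each variable is bounded by $q^2$ and has variance at most $q^2$. Apply Bernstein's inequality with $s=2L$, and take a union bound over the $2Td^2$ entries. With probability at least $1-1/T$,

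$$\|\hat C_t-C_t\|_{\max}\le\delta_t\quad\text{and}\quad\|\hat W_t-W_t\|_{\max}\le\delta_t/t\qquad\text{for all }t\le T. \tag{3}$$

The rest of the proof is deterministic on this event.

*Step 2: curvature.* Each summand of $\Psi$ vanishes at $0$, has derivative $\mathrm{sign}(v_i)\ln(1+|v_i|/\theta)$, and has second derivative $1/(|v_i|+\theta)$. It follows that

$$0\le\Psi(v)\le L\|v\|_1\quad\text{when }\|v\|_1\le2B, \tag{4}$$

and, by Cauchy–Schwarz, that for all $p$ and $v$,

$$v^\top\nabla^2\Psi(p)\,v\ge\frac{\|v\|_1^2}{\|p\|_1+2B/T}. \tag{5}$$

Set $w_0=0$. Up to an affine function and a nonnegative multiple of $\|w\|_1$, the function $\Phi_t$ equals

$$P_t(w)=w^\top\hat C_{t-1}w+\nu_0\Psi(w)+\sum_{s=0}^{t-1}\omega_s\Psi(w-w_s),\qquad\text{with }\omega_s\ge\frac{\nu}{\sqrt t}.$$

For $p\in\mathcal W$ define

$$U_t(p)=\frac{\nu}{\sqrt t}\sum_{s=0}^{t-1}\frac1{\|p-w_s\|_1+2B/T}.$$

Every denominator is at most $3B$, so $U_t(p)/2\ge\nu\sqrt t/(6B)=4q\sqrt{tL}$. Also $\nu_0/(3B)=8q^2L$. Using $C_{t-1}\succeq0$, (3), (5) and $L\ge2$, we obtain

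$$v^\top\nabla^2P_t(p)\,v\ge\big(U_t(p)+8q^2L-2\delta_t\big)\|v\|_1^2\ge\Big(\frac{U_t(p)}2+8q^2\Big)\|v\|_1^2. \tag{6}$$

Thus $\Phi_t$ is convex on $\mathcal W$, and $w_t$ minimizes it to within $1/T$.

*Step 3: stability.* Fix $w\in\mathcal W$, and put

$$v=w-w_t,\qquad\xi=\|v\|_1,\qquad D_t=\frac{2B}T+\frac1t\sum_{s=0}^{t-1}\|w_t-w_s\|_1 .$$

For $p$ on the segment from $w_t$ to $w$, we have $\|p-w_s\|_1\le\|w_t-w_s\|_1+\xi$. The inequality between arithmetic and harmonic means then gives $U_t(p)\ge\nu\sqrt t/(D_t+\xi)$. By (6) and convexity of the $\ell_1$ norm,

$$\Phi_t(w)+\Phi_t(w_t)-2\Phi_t\Big(\frac{w+w_t}2\Big)\ge\frac{\nu\sqrt t\,\xi^2}{8(D_t+\xi)}+2q^2\xi^2 .$$

The value at the midpoint is at least $\Phi_t(w_t)-1/T$. So $\Phi_t(w)-\Phi_t(w_t)$ is at least the right side minus $2/T$. By (2) and $\Psi\ge0=\Psi(0)$,

$$F_t(w)-F_t(w_t)\ge\Phi_t(w)-\Phi_t(w_t)-3Bq\,\xi-2q^2\xi^2 .$$

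Write $\sigma=\sqrt{tL}$, so that $\nu\sqrt t/8=3Bq\,\sigma$ and $\sigma-1\ge\sqrt t/4$. Then

$$\xi-\frac{\sigma\xi^2}{D_t+\xi}=\frac{D_t\xi-(\sigma-1)\xi^2}{D_t+\xi}\le\frac{D_t}{4(\sigma-1)}\le\frac{D_t}{\sqrt t}.$$

Combining these bounds and minimizing over $w$ gives

$$\min_{\mathcal W}F_t\ \ge\ F_t(w_t)-\frac{3BqD_t}{\sqrt t}-\frac2T\ \ge\ \min_{\mathcal W}F_{t-1}+\lambda_t\|w_t\|_1-\frac{3BqD_t}{\sqrt t}-\frac2T. \tag{7}$$

*Step 4: summation.* Let $\mathcal E=\sum_{t=1}^T\|h_t\|_1/\sqrt t$ and $h_0=-u$. The triangle inequality gives

$$D_t\le\frac{2B}T+\|h_t\|_1+\frac1t\sum_{s=0}^{t-1}\|h_s\|_1 .$$

We have $\sum_{t>s}t^{-3/2}\le2/\sqrt s$ for $s\ge1$, and $\sum_{t\ge1}t^{-3/2}\le3$. Hence $\sum_tD_t/\sqrt t\le3\mathcal E+6B$.

Sum (7) over $t$, using $\min F_0=0$ and $\min F_T\le F_0(u)+\sum_tf_t(u)$. Expanding $f_t(u)$ and applying (4) yields

$$\sum_t\big(\langle\hat g_t,h_t\rangle-h_t^\top\hat M_th_t\big)\le\sum_t\big(\lambda_t(\|u\|_1-\|w_t\|_1)-h_t^\top\hat W_th_t\big)+(\nu L+9Bq)\mathcal E+(\nu+\nu_0)LB+18B^2q+2 .$$

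By (3) and $\|h_t\|_1\le2B$, replacing $\hat W_t$ by $W_t$ costs at most

$$\sum_t\frac{\delta_t}t\|h_t\|_1^2\le4Bq\sqrt L\,\mathcal E+8B^2q^2L^2 .$$

The total coefficient of $\mathcal E$ is $Bq(24L^{3/2}+9+4\sqrt L)\le30BqL^{3/2}=\epsilon\beta$. Since $q,L\ge2$, the remaining terms are at most $(33+3+1+8)B^2q^2L^2$. ∎

**Proof of Theorem 6.** The budget follows from Lemma 2, and the running time from Appendix A.

Let $g_t=2(\langle w_t,x_t\rangle-y_t)x_t$ and $h_t=w_t-u$. Expanding the square gives

$$(\langle w_t,x_t\rangle-y_t)^2-(\langle u,x_t\rangle-y_t)^2=\langle g_t,h_t\rangle-h_t^\top M_th_t .$$

Condition on the rounds before $t$, which determine $w_t$ and $\tau_t$. Then $z_t$ and $I_t$ are independent, so $\hat g_t$ and $\hat M_t$ are unbiased for $g_t$ and $M_t$. Together with Lemma 2, this gives $\mathbb ER_T(u)\le\mathbb EY$, where

$$Y=\sum_{t=1}^T\big(\langle\hat g_t,h_t\rangle-h_t^\top\hat M_th_t+m\tau_t^2\big).$$

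On the event of Lemma 5, apply Lemma 4 in each round to get

$$Y\le2\Gamma\beta^2L+\frac{4B^2}{\Gamma}N(S)+45B^2q^2L^2 .$$

On every outcome, (2) gives $Y\le T(4B^2q+4B^2q^2+B^2)\le7TB^2q^2$. The complementary event therefore contributes at most $7B^2q^2$ to $\mathbb EY$.

Finally, $2\Gamma\beta^2L=1800\,\Gamma\epsilon^{-2}B^2q^2L^4\le57mB^2q^2L^4$ and $4/\Gamma\le2\phi^2/k$. Thus

$$\mathbb EY\le60mB^2q^2L^4+\frac{2B^2\phi^2}{k}N(S),$$

and substituting $q=2d/r$ completes the proof. ∎

**Proof of Corollary 7.** It suffices to treat a least-squares vector $u$ on $S$, since it maximizes $R_T(u)$ among vectors supported on $S$. Its fitted values are an orthogonal projection of the label vector, so $u^\top\Sigma_Tu\le1$. Compatibility of $\Sigma_T$ then gives $\|u\|_1\le\sqrt k/\phi$. Apply Theorem 6 with $N(S)\le t_0$. ∎

## C. Proofs for Section 3

**Proof of Proposition 8.** Write $a=\|h_S\|_1$.

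(a) Let $(z,\tau)=\mathrm{Drop}(h,K)$. By Jensen's inequality and Lemma 2 with $y=0$,

$$\mu\|h\|_2^2\le\mu\,\mathbb E\|z\|_2^2\le\mathbb E\,z^\top\Sigma_tz\le h^\top\Sigma_th+\frac{\|h\|_1^2}{K}.$$

In the cone with $\alpha=3$, this gives $h^\top\Sigma_th\ge\mu a^2/k-16a^2/K\ge\mu a^2/(2k)$.

(b) The seminorm $|v|=(v^\top\Sigma_tv)^{1/2}$ satisfies $|v|\le\|v\|_1$. Let $h$ lie in the larger cone. Scale down $h_{S^c}$, if necessary, to obtain $h'$ with $h'_S=h_S$, $\|h'_{S^c}\|_1\le a$ and $\|h-h'\|_1\le\phi a/(2\sqrt k)$. Then $|h|\ge|h'|-\|h-h'\|_1\ge\phi a/(2\sqrt k)$. ∎

**Proof of Corollary 9.** Let $\Sigma=\mathbb E\,x_tx_t^\top$. In the cone $\|h\|_1\le4\|h_S\|_1$, so round $t$ is not bad whenever $\|\Sigma_t-\Sigma\|_{\max}\le\phi^2/(16k)$. By Hoeffding's inequality, round $t$ is therefore bad with probability at most $\min\{1,\,2d^2e^{-t\phi^4/(512k^2)}\}$. Summing over $t$ gives

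$$\mathbb EN(S)\le512k^2\phi^{-4}\big(1+\ln(2d^2)\big).$$

Apply Theorem 6 conditionally on the data. The expectation of its last term is $O(B^2k\phi^{-2}\ln(2d))$, which the first term absorbs. For i.i.d. pairs, $z_t$ is independent of $(x_t,y_t)$. Hence $\mathbb ER_T(u)/T$ is the expected excess risk of a uniformly chosen $z_t$. ∎

## D. Proofs for Section 4

We use the following standard consequence of the PCP theorem and parallel repetition [25], applied to the regular formulas of [7].

**Label cover.** There is a constant $c_0>0$ with the following property. For every integer $p\ge1$, a 3-CNF formula of size $n$ can be mapped in time $n^{O(p)}$ to a biregular bipartite graph $(V_1,V_2,E)$, alphabets $A_1,A_2$, and maps $\pi_e:A_1\to A_2$ for $e\in E$. A labeling $(a_v)$ satisfies $e=(v,v')$ if $\pi_e(a_v)=a_{v'}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $2^{-c_0p}$ fraction of the edges.

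We may assume $|V_1|=|V_2|$. To arrange this, replace each vertex of $V_1$ by $|V_2|$ copies and each vertex of $V_2$ by $|V_1|$ copies, and copy each edge to all pairs of copies of its endpoints. Biregularity and completeness are preserved. So is soundness, because choosing one random copy of each vertex turns a labeling of the new instance into a labeling of the old one with the same expected value.

**Proof of Theorem 10.** Let $k=|V_1|+|V_2|$, and introduce one feature $(v,a)$ for each vertex $v$ and each label $a$ in its alphabet. Write the learner's budget as $Ck$, and choose $p$ so that

$$2^{c_0p}>64C^2. \tag{8}$$

In case (a), a constant $p$ suffices. In case (b), take $p=\lceil(\log_2n)^{1/\zeta}\rceil$. Then $\log_2d=O(p^{1+\zeta})$, so $\log_2C=O(p^{1-\zeta^2})$, and (8) holds for large $n$.

*The sequence.* Let $K<2k$ be the least power of two with $K\ge k$. Take $k$ columns of a $K\times K$ Hadamard matrix $\mathsf H$, and index them by the vertices. The odd rounds cycle through the rows $j$ of $\mathsf H$, with

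$$x_{(v,a)}=\mathsf H_{jv}\ \text{ for all }(v,a),\qquad y=\frac1k\sum_v\mathsf H_{jv}.$$

The even rounds are independent of each other. Let $M=2|A_2|$ and $\Delta=1/(kM)$. Draw a uniform edge $e=(v,v')$, a uniform bit $\chi\in\{0,1\}$, and uniform values $\gamma(c)\in\{1,\dots,M\}$ for $c\in A_2$, all independently. Set

$$x_{(v,a)}=\frac{\gamma(\pi_e(a))}M,\qquad x_{(v',c)}=\frac{\chi-\gamma(c)}M,\qquad y=\chi\Delta,$$

with all other features zero. All features and labels lie in $[-1,1]$.

*Satisfiable formulas give admissible sequences.* Let $S=\{(v,a_v)\}$ for a labeling that satisfies every edge, and let $u=\mathbf 1_S/k$. Then $y=\langle u,x\rangle$ in both kinds of round.

For a vector $h$, put $s_v=\sum_ah_{(v,a)}$. The set $S$ contains exactly one feature of each vertex. So in the cone,

$$\sum_v|s_v|\ge\|h_S\|_1-\|h_{S^c}\|_1\ge(1-\alpha)\|h_S\|_1 .$$

By orthogonality of the columns of $\mathsf H$, the odd rounds of one full cycle contribute

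$$K\sum_vs_v^2\ge\frac Kk(1-\alpha)^2\|h_S\|_1^2$$

to $\sum_s\langle x_s,h\rangle^2$. A prefix of length $t\ge4k$ contains $\lfloor t/(2K)\rfloor\ge t/(4K)$ full cycles. Hence $k\,h^\top\Sigma_th\ge\frac{(1-\alpha)^2}4\|h_S\|_1^2$. Every realization of the sequence is therefore admissible.

*Unsatisfiable formulas force mistakes.* Let $J$ be any set of at most $Ck$ features, and put $J_v=\{a:(v,a)\in J\}$. Call $e=(v,v')$ *covered* if $\pi_e(J_v)\cap J_{v'}\ne\emptyset$. We claim that at most half of the edges are covered.

For a uniform edge, biregularity gives $\mathbb E(|J_v|+|J_{v'}|)\le2C$. By Markov's inequality, at least three quarters of the edges have $|J_v|+|J_{v'}|\le8C$, and so $|J_v||J_{v'}|\le16C^2$. Suppose more than half of the edges were covered. Label each vertex uniformly from $J_v$, or arbitrarily if $J_v$ is empty. This satisfies an expected fraction at least $1/(64C^2)$ of the edges, which contradicts (8).

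Now consider an even round. The learner chooses $J$ independently of that round's example, so $e$ is uncovered with probability at least $1/2$. Condition on the past, on $J$, and on such an edge. The observation is a function of the values $\gamma(c)$ for $c\in\pi_e(J_v)$ and the values $\chi-\gamma(c)$ for $c\in J_{v'}$. These two index sets are disjoint.

Changing $\chi$ moves the law of each value in the second family by $1/M$ in total variation. The laws of the observation under $\chi=0$ and $\chi=1$ are therefore within $|A_2|/M=1/2$. Any guess of $\chi$ is thus wrong with probability at least $1/4$.

Call an even round a *mistake* if $|\hat y_t-y_t|\ge\Delta/2$. When there is no mistake, rounding $\hat y_t/\Delta$ recovers $\chi$. Hence, given the past, each even round is a mistake with probability at least $1/8$.

*The decision procedure.* Simulate the learner for an even number $T$ of rounds. Answer "unsatisfiable" if it makes at least $T/32$ mistakes, or if it exceeds its time bound or budget. Otherwise answer "satisfiable".

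If the formula is satisfiable, $u$ has zero loss, so the expected number of mistakes is at most $4\Delta^{-2}\,\mathrm{poly}(d)\,T^{1-\delta}$. Since $\Delta^{-1}\le2d^2$, this is at most $T/96$ for a suitable $T=\mathrm{poly}(d)$. By Markov's inequality, the answer is correct with probability at least $2/3$.

If the formula is unsatisfiable, the number of mistakes stochastically dominates a $\mathrm{Binomial}(T/2,1/8)$ variable. It is at least $T/32$ with probability at least $2/3$ once $T$ exceeds an absolute constant.

The procedure runs in time $n^{O(p)}$. This is polynomial in case (a) and quasi-polynomial in case (b). ∎
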